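# CLASSIFICATION OF BALANCED PRINCIPAL COMPONENT FLOWS

Claude

*Autonomous unpublished manuscript*

The flows of Oja, Sanger and Xu belong to one family of Hebbian flows, parametrized by nonnegative couplings between the neurons. The balanced members of this family, which include all gradient flows for constant metrics, are classified. For positive definite covariance matrices with distinct eigenvalues, a condition on pairs of neurons is necessary and sufficient for every solution to converge to a matrix whose nonzero columns are orthonormal eigenvectors. If the condition holds strictly, convergence survives small errors in the couplings, with a tolerance independent of the data and their dimension. Without balance, the same condition permits any prescribed hyperbolic attractor, given two inputs and enough neurons. It also permits an open set of nonconvergent solutions with six inputs and six neurons.

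**Keywords:** principal component analysis, Hebbian learning, gradient flows, global convergence, hyperbolic attractors

## 1. Introduction

A Hebbian learning algorithm is usually studied through the differential equation obtained by averaging over its input. Linearization shows whether the desired state is stable. It does not exclude other attractors, and it is these that decide whether the algorithm works from an arbitrary start. This paper asks when a simple test of the learning rule determines the global behaviour.

In principal component analysis the input enters through its covariance matrix $A=A^\top>0$. Oja's subspace flow $\dot X=(I-XX^\top)AX$ on $\mathbb R^{n\times k}$ finds a dominant invariant subspace of $A$ (Oja, 1989; Yan *et al.*, 1994). To obtain individual eigenvectors, one has to break the symmetry between the columns $x_1,\dots,x_k$ of $X$. The classical ways of doing so are instances of

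$$\dot x_j=d_j\Big(Ax_j-\sum_{l=1}^k c_{jl}\,x_lx_l^\top Ax_j\Big),\qquad d_j>0,\quad c_{jl}\ge0,\quad c_{jj}=1. \tag{1}$$

We call the pair $C=(c_{jl})$, $D=\operatorname{diag}(d_j)$ a *rule*. In the following examples $i<j$ and $\theta_1>\dots>\theta_k>0$.

| Rule | $c_{ij}$ | $c_{ji}$ | $d_j$ |
|---|---|---|---|
| Oja and Karhunen (1985) | $0$ | $2$ | $1$ |
| Sanger (1989) | $0$ | $1$ | $1$ |
| Weighted subspace flow (Oja *et al.*, 1992), with rescaled columns | $\theta_j/\theta_i$ | $\theta_i/\theta_j$ | $1$ |
| Oja-Brockett flow (Xu, 1993) | $\theta_j/\theta_i$ | $\theta_i/\theta_j$ | $\theta_j$ |
| Symmetric joint nesting (Ryu *et al.*, 2024), applied to $A^{1/2}X$ | $\theta_j/\theta_i$ | $1$ | $\theta_j$ |

The global theory has treated these rules one at a time, after local studies such as that of Hornik and Kuan (1992). Yoshizawa, Helmke and Starkov (2001) recognized the third and fourth flows as gradient flows for a constant metric that depends on $A$, and deduced their convergence. Yoshizawa (2026) studies the real and complex critical points of the fourth. Liu and Liu (2022) analyzed the first flow on orthogonal matrices, and Gao *et al.* (2021) proved global convergence for a discretization of the second. Ryu *et al.* (2024) identified the global minimizers of the cost behind the fifth.

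We consider all rules (1) together. Call $X$ an *eigenframe* if its nonzero columns are orthonormal eigenvectors of $A$. Call a rule *balanced* if

$$c_{ij}c_{jl}c_{li}=c_{ji}c_{lj}c_{il}\qquad\text{for all } i,j,l, \tag{2}$$

and *ordered* if

$$c_{ij}\le1\le c_{ji}\quad\text{and}\quad c_{ij}\ne c_{ji}\qquad\text{for all } i<j. \tag{3}$$

It is *strictly ordered* if $c_{ij}<1<c_{ji}$ for all $i<j$. The five rules above are balanced, and so is every rule whose flow is a gradient flow for a constant metric.

The main result, Theorem 1, concerns balanced rules and matrices $A$ with distinct eigenvalues. It says that every solution converges to an eigenframe if and only if the neurons can be numbered so that (3) holds. For $n\ge k$, almost every solution then converges to the leading eigenvectors in their correct order. The essential step is to exclude equilibria with nonorthogonal columns. This is done by a trace identity that covers all these rules at once.

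Two further theorems describe the role of balance. Near a strictly ordered balanced rule all rules converge, and the size of the neighbourhood depends neither on $A$ nor on $n$ (Theorem 2). In general, however, (3) is not sufficient. With $n=2$ and enough neurons, strictly ordered rules realize every hyperbolic attractor. With $n=k=6$, their flows need not be gradient flows for any Riemannian metric (Theorem 4). We do not classify the remaining unbalanced rules.

Several ideas have precedents in other fields. For $n=1$, the squares $x_j^2$ obey a competitive Lotka-Volterra system, and strict ordering is the extinction condition of Zeeman (1995). Thus her exclusion principle extends to balanced matrix flows and fails for general ones. Condition (2) is Kolmogorov's reversibility condition on triangles (Kelly, 1979). The realization of prescribed dynamics on an attracting manifold follows the general approach of Smale (1976) and of Kozlov and Vakulenko (2013).

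## 2. Phase Portrait of the Balanced Flows

Throughout, $A$ is positive definite, and $n\ge1$ is arbitrary unless stated otherwise. In the coordinates $Y=A^{1/2}X$, the flow (1) is

$$\dot Y=RD,\qquad R=AY-YK, \tag{4}$$

where $G=(g_{lj})=Y^\top Y$ and $K$ has the entries $K_{lj}=c_{jl}g_{lj}$. We write $y_j$ and $r_j$ for the columns of $Y$ and $R$. Since

$$\tfrac12\tfrac{d}{dt}|y_j|^2\le d_j\big(\|A\|-|y_j|^2\big)|y_j|^2,$$

all solutions exist and are bounded for $t\ge0$.

If $G$ is diagonal, then $K=G$, and the equilibrium equation reads $Ay_j=|y_j|^2y_j$. Hence eigenframes correspond exactly to equilibria with diagonal $G$. We use the word eigenframe in both coordinate systems.

**Proposition 1.** *For any given $A$, the flow (4) is a gradient flow for a constant inner product if and only if there are $\mu_j>0$ with*

$$\mu_jc_{jl}=\mu_lc_{lj}\qquad\text{for all } j,l. \tag{5}$$

*In that case the rule is balanced, and a cost function is*

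$$V(Y)=\frac14\sum_{j,l}\mu_jc_{jl}\,g_{jl}^2-\frac12\sum_j\mu_j\,y_j^\top Ay_j. \tag{6}$$

*Proof.* If (5) holds, then $\partial V/\partial y_j=-\mu_jr_j$. So (4) is the negative gradient flow of $V$ for the inner product $\sum_j(\mu_j/d_j)\xi_j^\top\zeta_j$. Multiplying three instances of (5) gives (2).

Conversely, suppose (4) is a gradient flow for a constant inner product. The flow commutes with sign changes of the columns. Averaging the inner product and the cost over these sign changes, we may assume that the inner product is $\sum_j\xi_j^\top Q_j\zeta_j$ with $Q_j>0$. Symmetry of the Hessian gives, for $j\neq l$,

$$d_jc_{jl}\,Q_j(g_{jl}I+y_ly_j^\top)=d_lc_{lj}\,(g_{jl}I+y_ly_j^\top)Q_l.$$

Take $y_j=y_l=e_1$ and compare the $(1,1)$ entries. This yields (5) with $\mu_j=d_je_1^\top Q_je_1$. ■

For the Oja-Brockett flow, these are the cost and the metric of Yoshizawa *et al.* (2001). A general ordered balanced rule is a cascade of gradient systems.

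**Lemma 1.** *For an ordered balanced rule, $\{1,\dots,k\}$ splits into consecutive blocks with the following properties. If $i$ lies in an earlier block than $j$, then $c_{ij}=0$. Within each block, (5) holds with strictly decreasing $\mu_j>0$.*

*Proof.* For $i<j$ put $\rho_{ij}=c_{ij}/c_{ji}\in[0,1)$. By (2), $\rho_{il}=\rho_{ij}\rho_{jl}$ for $i<j<l$. Cut after each $i$ with $\rho_{i,i+1}=0$, and set $\mu_{i+1}=\rho_{i,i+1}\mu_i$ within each block. ■

At an equilibrium, $GK=Y^\top AY$ is symmetric. The next lemma shows that this fact alone forces orthogonality.

**Lemma 2.** *Let the rule be ordered, let $G$ be positive semidefinite, and let $GK$ be symmetric. If $G$ is invertible, or if the rule is balanced, then $G$ is diagonal.*

*Proof.* Put $T=K-G$. This matrix has zero diagonal, and (3) gives

$$\operatorname{tr}T^2=2\sum_{i<j}(c_{ij}-1)(c_{ji}-1)\,g_{ij}^2\le0. \tag{7}$$

Since $GT=T^\top G$, the matrix $T$ preserves $\ker G$. The induced map on $\mathbb R^k/\ker G$ is self-adjoint for the inner product defined by $G$, so its eigenvalues are real.

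On $\ker G$ we have $T=K$. If the rule is balanced, Lemma 1 shows that $K$ is block upper triangular, and that each diagonal block is a symmetric matrix times a positive diagonal matrix. Hence $K$ has real spectrum.

Under either hypothesis, therefore, all eigenvalues of $T$ are real. By (7) they vanish. Thus $T$ is nilpotent, and the induced self-adjoint map is zero:

$$GT=0. \tag{8}$$

If $G$ is invertible, then $T=0$. Since $c_{ij}$ and $c_{ji}$ are not both $1$, it follows that $G$ is diagonal.

For balanced rules we continue by induction on $k$, the case $k=1$ being trivial. Note that deleting neurons preserves (2) and (3).

*Case 1: there is one block.* Let $\Delta=\operatorname{diag}(\mu_j)$. Then $W=\Delta^{-1}K$ is symmetric and $K$ is diagonalizable. The restriction of $K$ to $\ker G$ is nilpotent and hence zero. So $W=\Pi W\Pi$, where $\Pi$ is the orthogonal projection onto $\operatorname{im}G$.

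With $\tilde\Delta=\Pi\Delta\Pi$, equation (8) becomes $\tilde\Delta W=G$. All three matrices are symmetric, so $\tilde\Delta$ and $W$ commute. On $\operatorname{im}G$ the eigenvalues of $\tilde\Delta$ lie in $(0,\mu_1]$, and those of $W$ are consequently positive. Therefore

$$\mu_1W-G=(\mu_1I-\tilde\Delta)W\ge0.$$

The $(1,1)$ entry of this matrix is $K_{11}-g_{11}=0$, so its first column vanishes. The vector $w=We_1\in\operatorname{im}G$ then satisfies $Ge_1=\mu_1w$ and $w^\top\Delta w=\mu_1|w|^2$. As $\mu_1>\mu_j$ for $j>1$, both $w$ and $Ge_1$ are multiples of $e_1$. The induction hypothesis now applies to the neurons $2,\dots,k$.

*Case 2: there are several blocks.* Write $G=Y^\top Y$ with $Y=(Y_1,Y_2)$, where $Y_2$ is the last block, and put $A'=YY^\top$. By (8), $A'Y=YK$, that is,

$$A'Y_1=Y_1K_{11},\qquad A'Y_2=Y_1K_{12}+Y_2K_{22}. \tag{9}$$

Here the subscripts on $K$ and $G$ denote blocks. The first equation shows that $G_{11}K_{11}$ is symmetric. By induction $G_{11}$ is diagonal, so $A'y_l=g_{ll}y_l$ for each column $y_l$ of $Y_1$.

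The matrix $K$ is nilpotent on $\ker G$, and by (8) it agrees with $G$ on the quotient. Its eigenvalues are thus nonnegative. With the weights $\mu_j$ of the last block, the symmetric matrix $S=\operatorname{diag}(\mu_j)K_{22}^\top$ is therefore positive semidefinite.

Fix a nonzero column $y_l$ of $Y_1$ and put $\zeta=Y_2^\top y_l$. Multiplying the second equation in (9) by $y_l^\top$ gives $(K_{22}^\top\zeta)_j=-g_{ll}(c_{jl}-1)\zeta_j$. Hence

$$0\le\zeta^\top S\zeta=-g_{ll}\sum_j\mu_j(c_{jl}-1)\zeta_j^2\le0.$$

It follows that $S\zeta=0$ and $(c_{jl}-1)g_{lj}=0$ for every $j$ in the last block. Thus $K_{12}=G_{12}$, and (9) gives $(A'-Y_1Y_1^\top)Y_2=Y_2K_{22}$. So $G_{22}K_{22}$ is symmetric, and $G_{22}$ is diagonal by induction. Finally, $S\zeta=0$ now reads $\mu_jg_{jj}g_{lj}=0$, which implies $g_{lj}=0$. ■

**Theorem 1.** *For a balanced rule the following statements are equivalent.*

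*(i) For every $n$ and every $A>0$ with distinct eigenvalues, every solution of (1) converges to a single eigenframe.*

*(ii) For at least one $A>0$, all equilibria of (1) are eigenframes.*

*(iii) The rule is ordered after a renumbering of the neurons.*

*Proof.* Clearly (i) implies (ii).

Assume (ii). Let $Ae=\lambda e$ with $|e|=1$, and fix $i\ne j$. For $s,t>0$ put $y_i=\sqrt{\lambda s}\,e$, $y_j=\sqrt{\lambda t}\,e$, and let the other columns vanish. This point is not an eigenframe. It is an equilibrium if

$$s+c_{ij}t=1=c_{ji}s+t. \tag{10}$$

These equations have a positive solution if $(c_{ij}-1)(c_{ji}-1)>0$ or $c_{ij}=c_{ji}=1$. Hence $c_{ij}\ne c_{ji}$, and $1$ lies between them.

Write $i\to j$ if $c_{ij}<c_{ji}$. A cycle $i\to j\to l\to i$ would contradict (2). So $\to$ is a total order, which proves (iii).

Assume (iii). By Lemma 2, all equilibria of the rule and of its subrules are eigenframes. They are finite in number because the eigenvalues of $A$ are distinct. We prove convergence block by block.

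The blocks preceding a given block form an autonomous system. Suppose that their columns $y_l$ converge to $y_l^*$. By Proposition 1, the columns $Z$ of the given block satisfy $\dot Z=-\operatorname{grad}U(Z)+o(1)$. Here $U$ is the cost (6) of that block plus

$$\frac12\sum_{j\text{ in the block}}\ \sum_{l\text{ earlier}}\mu_jc_{jl}\,(y_j^\top y_l^*)^2.$$

A critical point of $U$, together with the $y_l^*$, is an equilibrium of a subrule. So $U$ has finitely many critical points.

Along the bounded solution, $\dot U=-\|\operatorname{grad}U\|^2+o(1)$. At large times, any fixed regular value can therefore be crossed only downwards. Since regular values are dense, $U(Z(t))$ converges. The $\omega$-limit set of $Z$ is connected and invariant under the gradient flow of $U$, and $U$ is constant on it. It thus consists of critical points, and hence of a single point. ■

**Remark 1.** If there is only one block, the theorem of Łojasiewicz (1983) gives convergence to a single eigenframe also for repeated eigenvalues.

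**Remark 2.** Yoshizawa *et al.* (2001) derive the equilibria of the Oja-Brockett flow using $X^\top AXD+DX^\top AX\ge0$. This inequality can fail when $D$ is not scalar. Lemma 2 does not use it.

## 3. Nearly Balanced Flows

For $k\ge3$, arbitrarily small errors in the couplings can destroy (2). We show that a fixed amount of error is harmless for strictly ordered rules, however small the eigenvalues of $A$ and their gaps may be. This rests on a quantitative form of Lemma 2.

**Lemma 3.** *Let $C$ be balanced and strictly ordered. There is a constant $\kappa$, depending only on $C$, such that for all $n$, $A$ and $Y$,*

$$|g_{jl}|\,|y_l|\le\kappa\,\|AY-YK\|\qquad(j\ne l).$$

*Proof.* The $(l,j)$ entry of the identity $GK-K^\top G=R^\top Y-Y^\top R$ is

$$\big[(c_{jl}-1)g_{ll}+(1-c_{lj})g_{jj}\big]g_{lj}+\sum_{m\ne j,l}(c_{jm}-c_{lm})g_{lm}g_{mj}=r_l^\top y_j-y_l^\top r_j. \tag{11}$$

Put $\nu_{jl}=\max(|y_j|,|y_l|)$. By strict ordering, the bracket has modulus at least $\beta\nu_{jl}^2$, where $\beta>0$ depends only on $C$.

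Suppose the lemma is false. Both of its sides are homogeneous of degree three under $(A,Y)\mapsto(s^2A,sY)$. So there is a sequence, possibly with varying $n$, along which

$$\max_{j\ne l}\nu_{jl}|g_{jl}|=1,\qquad \|R\|\to0.$$

Since $|g_{jl}|\le\nu_{jl}^2$, the off-diagonal entries of $G$ have modulus at most $1$. Pass to a subsequence on which they converge, and on which each $|y_j|$ either converges or tends to infinity. Let $J$ be the set of indices for which it converges.

If $j\neq l$ and one of them lies outside $J$, then (11) gives

$$\beta\nu_{jl}|g_{jl}|\le2\|R\|+O(1/\nu_{jl})\to0.$$

The maximum above is therefore eventually attained within $J$. Hence the limit $G_J$ of the corresponding principal submatrix is not diagonal. On the other hand, passing to the limit in (11) for $j,l\in J$ shows that $G_JK_J$ is symmetric. This contradicts Lemma 2. ■

**Theorem 2.** *Let $(C^0,D)$ be balanced and strictly ordered. There is $\varepsilon>0$, depending only on $(C^0,D)$, with the following property. For every rule $(C,D)$ with $\max|c_{jl}-c^0_{jl}|<\varepsilon$, every $n$ and every $A>0$, each solution of (1) converges to a single eigenframe.*

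*Proof.* Take the blocks and the ratios $\rho_{i,i+1}$ of $C^0$ from Lemma 1. For $0<\tau<1$, put $\mu_1=1$, let $\mu_{i+1}=\rho_{i,i+1}\mu_i$ within a block, and let $\mu_{i+1}=\tau\mu_i$ between blocks. Define $\tilde C$ by

$$\tilde c_{ji}=c^0_{ji},\qquad \tilde c_{ij}=c^0_{ji}\,\mu_j/\mu_i\qquad(i\le j).$$

This matrix satisfies (5). Let $V$ be its cost (6). Denote by $R^0,\tilde R,R$ the matrices in (4) for $C^0,\tilde C,C$, and put $\|R\|_*^2=\sum_j\mu_jd_j|r_j|^2$.

The matrices $\tilde C$ and $C^0$ differ only at positions $(i,j)$ with $i$ in an earlier block than $j$. For such a position, apply Lemma 3 to the blocks up to and including that of $j$. Their columns $r^0_m$ do not involve later neurons, and their ratios $\mu_j/\mu_m$ are bounded independently of $\tau$. Hence

$$\mu_id_i\,|\tilde c_{ij}g_{ij}y_j|^2=d_i(c^0_{ji})^2\,\frac{\mu_j}{\mu_i}\,\mu_jg_{ij}^2|y_j|^2\le\kappa'\tau\|R^0\|_*^2,$$

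where $\kappa'$ depends only on $(C^0,D)$.

Fix $\tau$ so small that $\|\tilde R-R^0\|_*\le\frac14\|R^0\|_*$. By Lemma 3 again, we can choose $\varepsilon$, independently of $n$, $A$ and $Y$, so that $\|R-R^0\|_*\le\frac14\|R^0\|_*$. Along the flow of $(C,D)$ we then have

$$\dot V=-\langle\tilde R,R\rangle_*\le-\tfrac7{16}\|R^0\|_*^2.$$

Thus $\dot V\le-\delta\|\nabla V\|\,\|\dot Y\|$ for some $\delta>0$, and $\dot V=0$ implies $\dot Y=0$. For real analytic $V$, a bounded curve with these two properties converges (Absil *et al.*, 2005, Thm. 2.2). At the limit $R=0$, and hence $R^0=0$. By Lemma 2 the limit is an eigenframe. ■

We always take $\varepsilon$ so small that $C$ is strictly ordered. Strictness of $C^0$ cannot be omitted. If an off-diagonal coupling equals $1$, an arbitrarily small change makes (10) solvable with $s,t>0$.

## 4. Linearizations and Asymptotic Stability

In this section $n\ge k$, and $A$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$ with unit eigenvectors $e_1,\dots,e_n$. For an eigenframe, write $x_j=\pm e_{\pi(j)}$ when $x_j\neq0$. Undefined values of $\pi$ and $\pi^{-1}$ are taken to be $\infty$. The *principal frames* are $(\pm e_1,\dots,\pm e_k)$. The local theory does not require balance.

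**Theorem 3.** *Let the rule be ordered.*

*(i) The principal frames are exponentially stable. At every other eigenframe, the linearization of (1) has a positive eigenvalue.*

*(ii) If the rule is strictly ordered, every eigenframe is hyperbolic. Its unstable dimension is*

$$\operatorname{card}\{(a,j)\in\{1,\dots,n\}\times\{1,\dots,k\};\ a<\pi(j),\ j<\pi^{-1}(a)\}.$$

*Proof.* By symmetry we may take all signs positive. Put $\gamma_j=|y_j|^2$, which is $\lambda_{\pi(j)}$ or $0$. Let $\xi_{aj}$ be the $e_a$-component of the variation of $y_j$. In the linearization of (4), the following coordinates decouple:

- If $a$ is not a value of $\pi$, then $\xi_{aj}$ has eigenvalue $d_j(\lambda_a-\gamma_j)$.
- If $a=\pi(j)$, the eigenvalue is $-2d_j\lambda_a$.
- If $a=\pi(i)$ and $y_j=0$, the eigenvalue is $d_j(1-c_{ji})\lambda_a$.

The remaining coordinates form pairs $(\xi_{\pi(j)i},\xi_{\pi(i)j})$ with $i<j$ and $y_i,y_j\ne0$. On such a pair the linearization is

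$$\begin{bmatrix}d_i&0\\0&d_j\end{bmatrix}\begin{bmatrix}(1-c_{ij})\gamma_j-\gamma_i&-c_{ij}\sqrt{\gamma_i\gamma_j}\\-c_{ji}\sqrt{\gamma_i\gamma_j}&(1-c_{ji})\gamma_i-\gamma_j\end{bmatrix}.$$

Its determinant is

$$d_id_j(\gamma_i-\gamma_j)\big[(c_{ji}-1)\gamma_i+(1-c_{ij})\gamma_j\big],$$

and the bracket is positive by (3). If $\gamma_i>\gamma_j$, the trace is negative and the pair is stable. If $\gamma_i<\gamma_j$, there is one eigenvalue of each sign. Counting gives (ii) and the stability of the principal frames.

Any other eigenframe either has an unused $\lambda_a$ exceeding some $\gamma_j$, or has a pair $i<j$ with $0<\gamma_i<\gamma_j$. Both cases give a positive eigenvalue. ■

For the indices of the Oja-Brockett flow, compare Yoshizawa (2026).

**Corollary 1.** *Let $n\ge k$ and let $A>0$ have distinct eigenvalues. For every ordered balanced rule, and for every rule in Theorem 2, almost every solution of (1) converges exponentially to a principal frame.*

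*Proof.* Every solution converges to one of finitely many eigenframes. By the center-stable manifold theorem (Shub, 1987), the points converging to an equilibrium with a positive eigenvalue form a null set. Apply Theorem 3(i). ■

For cost functions, the classification says that each cross weight must be a mean of two diagonal weights.

**Corollary 2.** *Let $n\ge k$, let $A>0$ have distinct eigenvalues, and let $s_{ij}=s_{ji}\ge0$, $s_{jj}>0$. All critical points of*

$$\frac14\sum_{i,j}s_{ij}(y_i^\top y_j)^2-\frac12\sum_js_{jj}\,y_j^\top Ay_j$$

*are eigenframes if and only if the $s_{jj}$ are distinct and*

$$\min(s_{ii},s_{jj})\le s_{ij}\le\max(s_{ii},s_{jj})\qquad\text{for all } i,j.$$

*In that case the local minima are exactly the principal frames, with the neurons numbered by decreasing $s_{jj}$.*

*Proof.* Apply Proposition 1 and Theorems 1 and 3 with $c_{jl}=s_{jl}/s_{jj}$. ■

The Oja-Brockett and weighted subspace flows use the geometric mean, while joint nesting uses the minimum. The corollary allows an independent choice for each pair, and $(s_{ij})$ need not be positive semidefinite.

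## 5. Attractors of the Unbalanced Flows

By Lemma 2 and Theorem 3, all strictly ordered rules have the same equilibria of rank $k$ and the same stability type at each eigenframe. We now show that their global behaviour can be entirely different.

A *hyperbolic attractor* is a compact hyperbolic invariant set that uniformly attracts a neighbourhood. Examples are hyperbolic sinks, hyperbolic stable limit cycles and suspended solenoids. We use two standard facts.

**(P)** Hyperbolic attractors persist, up to topological equivalence, under $C^1$-small perturbations of the vector field (Katok and Hasselblatt, 1995, Sec. 18.2).

**(F)** Let $\mathcal M$ be a compact manifold of zeros of a smooth vector field $F_0$, possibly with boundary. Suppose that all transverse eigenvalues have negative real part. For small $\varepsilon>0$, the field $F_0+\varepsilon F_1$ has a locally invariant attracting manifold $O(\varepsilon)$-close to $\mathcal M$, with a stable foliation. The field on it is $\varepsilon(\bar F_1+O(\varepsilon))$ in the $C^1$ sense. Here the *reduced field* $\bar F_1$ is the projection of $F_1$ to $T\mathcal M$ along the image of $dF_0$ (Fenichel, 1979).

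Together, these facts carry a hyperbolic attractor of a reduced field over to the full system.

**Theorem 4.** *Let $\Lambda$ be a hyperbolic attractor of a smooth vector field on $\mathbb R^m$. For some $k$ there are strictly ordered rules, with $D=I_k$ and all $c_{jl}$ arbitrarily close to $1$, that have the following properties.*

*(i) For a $2\times2$ matrix $A>0$ with distinct eigenvalues, (1) has a hyperbolic attractor that is topologically equivalent to $\Lambda$ and contains no eigenframe.*

*(ii) For a $k\times k$ matrix $A>0$ with distinct eigenvalues, there is a nonempty open set of initial points whose $\omega$-limit sets contain no equilibrium. In particular, (1) is not a gradient flow for any Riemannian metric.*

*If $\Lambda$ is a point, one can take $k=6$.*

The proof uses an auxiliary system for $y_1,\dots,y_k\in\mathbb R^2$. From now on $e_1,e_2$ is the standard basis and $P_y=yy^\top$. Call the *forces*

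$$f_j=-\sum_{l\ne j}b_{jl}P_{y_l}y_j$$

*admissible* if $b_{jl}\ge0$ for $l<j$ and $b_{jl}\le0$ for $l>j$. Thus earlier neurons enter $f_j$ with a negative sign, and later neurons with a positive sign. Put

$$p=y_1,\quad q=y_k,\quad p_0=(1,0)^\top,\quad q_0=(2,1)^\top,\quad A_0=P_{p_0}+P_{q_0}.$$

The auxiliary system is

$$\dot y_j=f_j+\Sigma y_j\qquad\text{on the manifold}\quad P_p+P_q=A_0, \tag{12}$$

where $\Sigma$ is the unique symmetric matrix for which the constraint is preserved.

**Lemma 4.** *Suppose that (12), with admissible forces, has a hyperbolic attractor equivalent to $\Lambda$ on which $p^\top q\ne0$. Then there are rules with $k$ neurons as described in Theorem 4.*

*Proof.* Replace the constraint by

$$P_p+P_q+\rho^2\sum_{1<j<k}P_{y_j}=A_0,$$

and define $\Sigma$ accordingly. On bounded sets, the manifold and the vector field depend smoothly on $\rho$. So the attractor persists for small $\rho>0$. For $1<l<k$, use $\rho y_l$ as a new variable and divide $b_{jl}$ by $\rho^2$. With $F=(f_1,\dots,f_k)$ and $A=A_0$, the system becomes

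$$\dot Y=F+\Sigma Y,\qquad \Sigma A+A\Sigma=-FY^\top-YF^\top, \tag{13}$$

on $\mathcal M=\{Y;\ YY^\top=A\}$. By (P), we may perturb the $b_{jl}$ so that all their sign conditions are strict.

For small $\varepsilon>0$, the rule $c_{jl}=1+\varepsilon b_{jl}$ $(j\ne l)$, $D=I_k$, is strictly ordered. Its flow is

$$\dot Y=(A-YY^\top)Y+\varepsilon F(Y).$$

The first term vanishes on $\mathcal M$, where its linearization is $\Xi\mapsto-(\Xi Y^\top+Y\Xi^\top)Y$. This map is self-adjoint, with quadratic form $-\frac12\|\Xi Y^\top+Y\Xi^\top\|^2$. Its kernel is $T_Y\mathcal M$, and its image is $\{\Sigma Y;\ \Sigma=\Sigma^\top\}$. Hence (13) is the reduced system, for any $A>0$ of size $n\le k$. Taking $A=A_0$ proves (i), because $g_{1k}\ne0$ on the attractor.

For (ii), take $A=\operatorname{diag}(A_0,\delta^2A_1)$, where $A_1>0$ has size $k-2$ and distinct eigenvalues. Let $Y_0$ consist of the first two rows of $Y\in\mathcal M$. The other rows of $Y$ and of $F$ are $O(\delta)$, and the first two rows of $F$ are $F(Y_0)+O(\delta^2)$.

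By (13), the off-diagonal block of $\Sigma$ is $O(\delta)$, and its upper left block differs from its planar value by $O(\delta^2)$. So $Y_0$ satisfies the planar system (13) with an error $O(\delta^2)$.

Choose a compact neighbourhood $\mathcal U$ of the planar attractor on which $p^\top q\ne0$, with smooth boundary on which the planar field points strictly inwards. Fix $\delta$ so small that $\hat{\mathcal U}=\{Y\in\mathcal M;\ Y_0\in\mathcal U\}$ has the same two properties and $A$ has distinct eigenvalues.

By (F), for small $\varepsilon$ a nonempty open set of solutions has $\omega$-limit sets within $O(\varepsilon)$ of $\hat{\mathcal U}$. There $G$ is invertible and not diagonal, so Lemma 2 excludes equilibria. In contrast, a bounded solution of a gradient flow accumulates only at equilibria. ■

All attractors of (12) will be built from the following pair of neurons, in which $u$ precedes $v$:

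$$f_u=(P_v-M)u,\qquad f_v=(N-P_u)v. \tag{14}$$

**Lemma 5.** *Let $u_0,v_0\in\mathbb R^2$ be neither parallel nor orthogonal. Suppose that $M-P_{v_0}$ and $P_{u_0}-N$ are positive semidefinite, are not both zero, and annihilate $u_0$ and $v_0$, respectively. Then $(u_0,v_0)$ is a hyperbolic sink of $\dot u=f_u$, $\dot v=f_v$.*

*Proof.* Put $g=u_0^\top v_0$ and $J=gI+v_0u_0^\top$, so that $\det J=2g^2\neq0$. The linearization is

$$\dot\xi=-(M-P_{v_0})\xi+J\zeta,\qquad \dot\zeta=-J^\top\xi-(P_{u_0}-N)\zeta.$$

Thus $|\xi|^2+|\zeta|^2$ is nonincreasing. On a solution for which it is constant, both damping terms vanish and $\ddot\zeta=-J^\top J\zeta$.

If $P_{u_0}\ne N$, then $\zeta$ is always parallel to $v_0$ on such a solution. But $J^\top Jv_0=2g(gv_0+|v_0|^2u_0)$ is not parallel to $v_0$. So $\zeta=0$, and then $\xi=0$. The case $M\ne P_{v_0}$ is symmetric. By LaSalle's principle, the linearization is asymptotically stable. ■

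**Lemma 6.** *There are admissible forces on six neurons, in the order $p,u,u',v',v,q$, for which (12) has a hyperbolic sink with $p^\top q\ne0$ and $\Sigma=0$. At this sink, every symmetric $2\times2$ matrix is a nonnegative combination of*

$$-P_p,\quad -P_u,\quad -P_{u'},\quad P_{v'},\quad P_v,\quad P_q. \tag{15}$$

*Proof.* Put $N=P_q-3P_p$ and $L=P_q-5P_p$. For small $\alpha,\eta\ge0$, the following forces are admissible:

$$\begin{aligned}
f_p&=\eta P_{v'}p, & f_q&=0,\\
f_u&=(P_v-P_p)u, & f_v&=(N-P_u)v,\\
f_{u'}&=(P_{v'}-P_u+N-\alpha L)u',\qquad & f_{v'}&=(N-P_{u'})v'.
\end{aligned}$$

Parametrize the constraint by $p=p_0\cos\phi+q_0\sin\phi$, $q=q_0\cos\phi-p_0\sin\phi$. Since $|p|^2+|q|^2=6$ and $\Sigma$ is symmetric,

$$6\dot\phi=q^\top\dot p-p^\top\dot q=\eta\,(q^\top v')(p^\top v'). \tag{16}$$

For $\eta=0$, the angle $\phi$ is constant and $\Sigma=0$. If also $\phi=\alpha=0$, consider the point

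$$u=(1,2)^\top,\qquad v=p_0,\qquad u'=q_0,\qquad v'=(0,\sqrt3)^\top. \tag{17}$$

Here $P_u-N=3P_{e_2}=P_{v'}$ and $P_{u'}-N=3P_{e_1}$. So Lemma 5 applies to both pairs $(u,v)$ and $(u',v')$. The second pair does not act on the first. By the implicit function theorem, (17) extends to a smooth family of hyperbolic sinks of these four neurons, for $(\phi,\alpha)$ near zero.

Local uniqueness identifies part of this family. We have $v=p$ and $u=Np/\sqrt{p^\top Np}$, so $(P_u-N)p=0$. For $\alpha=0$ we also have $P_{v'}=P_u-N$ and $u'=q$. For all small $\alpha$, multiplying $f_{u'}=0$ by $p^\top$ gives

$$(p^\top v')(v'^\top u')=\alpha\,p^\top Lu'.$$

By (16), the reduced equation for small $\eta$ is therefore

$$6\dot\phi=\eta\alpha\,\frac{q^\top v'}{u'^\top v'}\,p^\top Lu'=\eta\alpha\Big[(p^\top q)\big(|q|^2-5|p|^2\big)+O(\alpha)\Big],$$

with the error measured in $C^1$. The leading term in the bracket vanishes at $\phi=0$, and its derivative there is $-48$. Choosing first $\alpha>0$ and then $\eta>0$ small, we obtain from (F) a hyperbolic sink of (12), arbitrarily close to (17) with $\phi=0$.

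At this sink, (16) forces $p^\top v'=0$. Hence $f_p=0$ and $\Sigma=0$.

At (17), the cone generated by (15) contains $\pm P_{p_0}$, $\pm P_{q_0}$ and $\pm P_{e_2}$. It is thus the whole space of symmetric matrices. This property persists under small perturbations. ■

*Proof of Theorem 4.* If $\Lambda$ is a point, combine Lemmas 4 and 6.

In general, we insert further neurons between $u'$ and $v'$, and do not let them act on the original six. We keep the six at their sink, which defines an exponentially attracting invariant submanifold with $\Sigma=0$. By (15), the force on any new neuron $y$ may then contain a term $Hy$ with an arbitrary constant symmetric matrix $H$.

Let $h$ be the given vector field. After a translation, $\Lambda$ lies in the interior of a closed ball $Q\subset(0,\infty)^m$. Put $\psi(\ell)=(\ell+2)^2/\ell$. All Taylor coefficients of

$$\psi(1-t)=9+3t+4t^2+4t^3+\cdots$$

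are nonzero. Consider the functions $w\mapsto\psi(1-\beta^\top w)$, where $\beta$ has nonnegative entries and $\beta^\top w\le\frac12$ on $Q$. Their closed span in $C^1(Q)$ contains their $\beta$-derivatives at $\beta=0$, and hence all polynomials. We can therefore choose finitely many $\beta_s$ and real $a_{is}$ so that

$$\dot w_i=2w_i\sum_sa_{is}\psi(\ell_s),\qquad \ell_s=1-\beta_s^\top w, \tag{18}$$

is as $C^1$-close to $\dot w=h(w)$ on $Q$ as we wish. By (P), it then has a hyperbolic attractor equivalent to $\Lambda$.

Insert neurons $z_1,\dots,z_m$ and, for each $s$, two pairs $(u_s,v_s)$ and $(\bar u_s,\bar v_s)$. Place all $u_s,\bar u_s$ before the $z_i$, and all $v_s,\bar v_s$ after them. Put

$$e=(1,1)^\top,\qquad \hat e=(1,-1)^\top,\qquad E_s=\operatorname{diag}(3,-2)-\sum_i\beta_{si}P_{z_i}.$$

Give the two pairs the forces (14), with

$$(M,N)=(P_e,\ E_s)\qquad\text{and}\qquad(M,N)=(E_s+11P_{\hat e},\ P_e),$$

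respectively. With $a_{is}^\pm$ the positive and negative parts of $a_{is}$, let

$$f_{z_i}=\Big(-P_{e_2}+\sigma\sum_s\big(a_{is}^+P_{\bar v_s}-a_{is}^-P_{u_s}\big)\Big)z_i.$$

All these forces are admissible for $\sigma\ge0$.

Let $\sigma=0$ and $z_i=\sqrt{w_i}\,e_1$ with $w\in Q$. Then $E_s=\operatorname{diag}(\ell_s+2,-2)$. The vector $\omega_s=(\ell_s+2,-2)^\top/\sqrt{\ell_s}$ is neither parallel nor orthogonal to $e$, and

$$P_{\omega_s}-E_s=(2+4/\ell_s)P_{\hat e},\qquad 0<2+4/\ell_s\le10.$$

By Lemma 5, the pairs have the hyperbolic sinks $(u_s,v_s)=(\omega_s,e)$ and $(\bar u_s,\bar v_s)=(e,\omega_s)$. We thus have a manifold of equilibria parametrized by $w\in Q$. The linearization is block triangular, and all its transverse eigenvalues have negative real part.

The squared first coordinate of $\omega_s$ is $\psi(\ell_s)$. Hence the reduced system with respect to $\sigma$ is exactly (18). By (F) and (P), for small $\sigma>0$ the system (12) has a hyperbolic attractor equivalent to $\Lambda$, on which $p^\top q\ne0$. Lemma 4 completes the proof. ■
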